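# Universality of the Elastic Distance for Shape-Informed Clustering of Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-informed clustering compares functions through the elastic distance, which removes phase variation by optimizing over time warps. We determine which finite geometries this distance produces. Our main theorem shows that time warping of scalar functions simulates every group of linear isometries of every Hilbert space. One encoding by functions of total variation at most one preserves the costs of all clusters to any prescribed accuracy, at a scale independent of the sample size, the dimension and the group. We deduce a Schoenberg-type criterion for the closure of the set of elastic distance matrices. This closure is the same for scalar functions, multi-dimensional functions and Euclidean 2-Wasserstein spaces, and all its interior points are attained. The criterion is strictly stronger than all tree comparisons, which answers a question of Zolotov in the negative. For $K$-means, we show that knowing only the elastic distance matrix costs a factor of exactly two in the worst case.

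## 1 Introduction

Functional data (FD) often differ in the timing of their features, and a clustering method should then compare shapes rather than values at equal times. Srivastava et al. [1] introduced the elastic distance for this purpose. Singh, Coyle and Zhang [2] built it into FAEclust, where pairwise elastic distances steer the clustering of Euclidean latent vectors. Akeweje and Zhang [3] subsequently moved elastic alignment into the encoder, and Tucker et al. [4] used elastic distances for dimension reduction. All these methods raise the same question: what geometry does a sample have once phase variation is removed? For Euclidean data, Schoenberg's criterion [5] describes all distance matrices, and the distance matrix determines the cost of every cluster. For the elastic distance, Lahiri et al. [6] and Bruveris [7] studied the quotient space and the existence of optimal warps. To our knowledge, its distance matrices have not been described.

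More is known about other alignment distances. Andoni et al. [8] proved that the square root of every finite metric embeds almost isometrically in the 2-Wasserstein space over $\mathbb R^3$. Zolotov [9] showed that Euclidean 2-Wasserstein spaces, compact flat manifolds and Euclidean spaces modulo finite groups have the same finite subsets, up to arbitrarily small distortion. He called these *finite flat spaces*, and asked whether the tree comparisons of Lebedeva et al. [10] characterize them. Das and Rosendal [11] recently embedded finite subsets of flat tori almost isometrically in $\ell_2(\mathbb Z)$ modulo shifts. Lower bounds for embedding the related edit distance in $\ell_1$ appear in [12, 13]. These results concern other distances, and none of them transfers the costs of clusters.

In this work, we prove that every $K$-means problem modulo a group of linear isometries is, to any accuracy, an elastic $K$-means problem for scalar functions. Section 2 states this theorem, Section 3 characterizes elastic distance matrices and answers Zolotov's question, Section 4 gives the consequences for cluster analysis, and Section 5 concludes. All proofs are in the appendices.

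## 2 Universality of elastic clustering

### 2.1 Distances and cluster costs

Let $G$ be a group of linear isometries of a real Hilbert space $\mathcal H$, and put $d_G(u,v)=\inf_{g\in G}\|u-gv\|$. For $\mathbf v=(v_1,\dots,v_n)$ and a probability vector $w$, the *Fréchet variance* is

$$
V_G(\mathbf v;w)=\inf_{c\in\mathcal H}\sum_i w_i\,d_G(v_i,c)^2
=\inf_{g_1,\dots,g_n\in G}\ \sum_{i<j}w_iw_j\|g_iv_i-g_jv_j\|^2. \tag{1}
$$

The second equality holds because the best centre for fixed $g_i$ is the weighted mean. If $w$ is uniform on a cluster, (1) is the $K$-means cost of that cluster per member. If $w$ is uniform on $\{i,j\}$, it equals $d_G(v_i,v_j)^2/4$.

Let $\mathcal T=[0,1]$. The square-root velocity representation of an absolutely continuous function $y:\mathcal T\to\mathbb R^p$ is $q_y=y'/\sqrt{\|y'\|}$, with $q_y=0$ where $y'=0$. Every element of $L^2(\mathcal T,\mathbb R^p)$ has this form. A *warp* is an increasing diffeomorphism $h$ of $\mathcal T$, and it acts isometrically by $q\mapsto(q\circ h)\sqrt{h'}$. For this group, the quantities above are the *elastic distance* $d(y_i,y_j)$ and the *elastic variance* $V(\mathbf y;w)$. Multiplying all functions by $a>0$ multiplies $d^2$ and $V$ by $a$.

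### 2.2 The simulation theorem

**Theorem 1.**

**(a)** *For every $\epsilon>0$ there is $\lambda>0$, depending only on $\epsilon$, with the following property. For every $\mathcal H$, $G$ and $n$, and all $v_1,\dots,v_n$ in the unit ball of $\mathcal H$, there are piecewise linear functions $y_1,\dots,y_n:\mathcal T\to\mathbb R$ of total variation at most one such that*

$$
\big|\lambda^{-1}V(\mathbf y;w)-V_G(\mathbf v;w)\big|\le\epsilon\qquad\text{for every } w. \tag{2}
$$

**(b)** *For all $v_1,\dots,v_n\in\mathcal H$ and every $t>0$, there are piecewise linear functions $y_1,\dots,y_n:\mathcal T\to\mathbb R$ such that*

$$
d(y_i,y_j)^2=d_G(v_i,v_j)^2+t\quad(i\ne j),\qquad |V(\mathbf y;w)-V_G(\mathbf v;w)|\le t\quad\text{for every }w.
$$

The group need not be finite, compact or amenable. Theorem 1 covers landmarks modulo rotations, graphs modulo relabelling, point clouds modulo permutations, and multi-dimensional FD modulo joint or componentwise warps. The centres in $V$ range over all absolutely continuous functions.

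The proof has three steps. We first replace $G$ by a finite group. This step combines finite approximation of representations, in the spirit of Lubotzky and Shalom [14], with the homology covers used by Arzhantseva et al. [15]. We then list the elements of the finite group in a long word that is almost unchanged, up to deletions, by every right multiplication. The idea comes from the theory of loosely Bernoulli systems [16]. Finally, we write the orbit of each $v_i$, in that order, as a small perturbation of a fixed zigzag. The zigzag carries a synchronization string in the sense of Haeupler and Shahrasbi [17]; related strings were used in [18] to embed the Hamming metric in edit distance. It forces every inexpensive warp to align whole orbit elements.

## 3 Elastic distance matrices

### 3.1 Characterization

Let $\mathbb T_n$ be the universal covering tree of the complete graph on $\{1,\dots,n\}$. Each vertex $a$ has a label $i(a)$, and its neighbours carry each of the other labels exactly once.

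**Theorem 2.** *For a metric $\delta$ on $\{1,\dots,n\}$, the following are equivalent.*

1. *For some $p$, $\delta$ is a limit of elastic distance matrices of $\mathbb R^p$-valued functions.*
2. *For every $t>0$, there are piecewise linear scalar functions with $d(y_i,y_j)^2=\delta_{ij}^2+t$ for all $i\neq j$.*
3. *$\delta$ is a limit of matrices $(d_G(v_i,v_j))$, with $\mathcal H$ and $G$ arbitrary.*
4. *$\delta$ is a finite flat space, that is, a limit of such matrices with $G$ finite and $\mathcal H$ finite-dimensional.*
5. *There are points $(x_a)_{a\in\mathbb T_n}$ in a Hilbert space such that $\|x_a-x_b\|\ge\delta_{i(a)i(b)}$, with equality for adjacent vertices, and $\|x_a-x_b\|$ depends only on the sequence of labels along the path from $a$ to $b$.*

Condition 5 is the elastic counterpart of Schoenberg's criterion. By compactness, it is equivalent to the feasibility of one finite semidefinite program for each ball in $\mathbb T_n$. By [9, Theorem 1], condition 4 is equivalent to almost isometric embeddability in Euclidean 2-Wasserstein spaces. Conditions 1 and 2 show that multi-dimensional FD have, up to closure, the same distance matrices as scalar FD.

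Condition 2 also shows that every interior point of this set of metrics is exactly an elastic distance matrix. Some boundary points are not: Appendix C shows that the four-cycle is an example.

### 3.2 Tree comparison is not sufficient

A metric space $X$ satisfies *all tree comparisons* [10] if the following holds for every finite tree and every map $f$ from its vertices to $X$. There are points $x_a$ in a Hilbert space with $\|x_a-x_b\|\ge d_X(f(a),f(b))$, with equality for adjacent vertices. Unlike condition 5, this requires no symmetry. Zolotov [9, Question 1] asked whether it forces a finite space to be finite flat.

**Theorem 3.** *On $X=\{0,1\}^{870}$, let two points have distance $17$, $24$ or $\sqrt{870}$ when they differ in one, two or at least three coordinates, respectively. Then $X$ satisfies all tree comparisons but is not a finite flat space. In particular, its metric is not a limit of elastic distance matrices.*

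## 4 Consequences for cluster analysis

### 4.1 Latent representations

Call an encoder $\mathcal E$ with values in a Hilbert space *stable* if $\|\mathcal E(y)-\mathcal E(z)\|\le d(y,z)$ for all $y,z$.

**Corollary 1.** *Every finite metric whose triangle inequalities are strict for distinct points is exactly the matrix of squared elastic distances of some scalar functions. Consequently, for arbitrarily large $n$, there are $n$ scalar functions on which the latent variance of every stable encoder is at most $O(1/\log n)$ times the elastic variance.*

The first statement is the elastic analogue of the theorem in [8]. It implies that every ranking of the pairs of a sample by similarity can occur. The second holds for any architecture and any latent dimension.

### 4.2 Distance-based clustering

For a partition $\mathcal C=\{\mathcal C_k\}$ of the sample into at most $K$ clusters, define the elastic $K$-means loss and its pairwise version by

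$$
\mathcal L(\mathcal C)=\frac1n\sum_k\inf_c\sum_{i\in\mathcal C_k}d(y_i,c)^2,\qquad
\mathcal L_{\rm pair}(\mathcal C)=\frac1n\sum_k\frac1{2|\mathcal C_k|}\sum_{i,j\in\mathcal C_k}d(y_i,y_j)^2.
$$

For Euclidean data, the two losses coincide. Elastic data can have clusters that leave no trace in the distance matrix.

**Corollary 2.** *A minimizer of $\mathcal L_{\rm pair}$ has loss at most $2\min\mathcal L$. Conversely, let $K\ge2$ and $\epsilon>0$. For every clustering rule, possibly randomized, that sees only the elastic distance matrix, there is a sample of equidistant scalar functions on which its expected loss is at least $(2-1/K-\epsilon)\min\mathcal L$.*

Thus two is the best factor valid for all $K$, even with unlimited computation.

## 5 Conclusion

We showed that time warping of scalar functions reproduces the cluster costs of every linear isometric group action, and we characterized the resulting distance matrices. Any homogeneous, continuous, non-strict inequality between cluster costs that holds for all scalar FD therefore holds modulo every such group. Stronger guarantees for shape-informed clustering must use more than bounded total variation, for example a bound on the number of oscillations or a model for the warps.

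## A Preliminaries

We use four standard facts.

**Pauses** [6, 7]. The elastic distance is unchanged when either function is composed with an absolutely continuous nondecreasing surjection of $\mathcal T$.

**Gaussian actions** [19]. Let a countable group act by linear isometries on a separable real Hilbert space. Then it has a measure-preserving action on $[0,1]$, together with an equivariant linear isometry $\xi$ from the Hilbert space into the mean-zero functions in $L^2[0,1]$.

**Weak approximation** [20]. The transformations that permute the dyadic intervals of some common length by translations are dense among the invertible measure-preserving transformations of $[0,1]$. The topology is that of strong operator convergence on $L^2[0,1]$, in which products and inverses are continuous.

**Euclidean kernels** [5]. Isometric embeddability in Hilbert space is preserved under pointwise limits of distances. The kernel $\exp(-t\|x-x'\|^2/2)$ is positive definite on Hilbert space for every $t>0$.

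We also need two elementary observations. For points $x_i$ in a Hilbert space, write

$$
\sigma_w(x_1,\dots,x_n)=\Big(\sum_{i<j}w_iw_j\|x_i-x_j\|^2\Big)^{1/2}.
$$

By Minkowski's inequality, changing each distance by at most $\alpha$ changes $\sigma_w$ by at most $\alpha$.

Next, let $0<\gamma<t/n$, and let $\tau_{ij}=\tau_{ji}\in[t-\gamma,t+\gamma]$ for $i\ne j$. The matrix with diagonal entries $t/2$ and off-diagonal entries $(t-\tau_{ij})/2$ is diagonally dominant, hence positive definite. The columns $z_i(\tau)$ of its square root depend continuously on $\tau$, and

$$
\|z_i(\tau)-z_j(\tau)\|^2=\tau_{ij}\qquad(i\ne j). \tag{3}
$$

A *matching* between two sequences is an increasing bijection between subsets of their indices.

## B Proof of Theorem 1

### B.1 Reduction to a finite group

**Property 1.** *Let $\|v_i\|\le1$ and $0<\epsilon<1$. There are a finite group $G'$ of linear isometries of a Euclidean space and vectors $v_i'$ of norm at most $\sqrt2$ such that $|V_{G'}(\mathbf v';w)-V_G(\mathbf v;w)|\le7\epsilon$ for every $w$.*

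*Proof.* Put $M(w)=1+\sup_{g_1,\dots,g_n}\|\sum_iw_ig_iv_i\|^2$, so that

$$
V_G(\mathbf v;w)=\sum_iw_i(1+\|v_i\|^2)-M(w).
$$

The functions under the supremum are equicontinuous in $w$. Hence there is a finite set $S\subset G$ such that, for every $w$, some tuple in $S^n$ attains the supremum to within $\epsilon$.

Apply the Gaussian construction to the group generated by $S$, acting on the closed span of the orbits of the $v_i$. Set $f_i=1+\xi(v_i)$. For $g,g'$ in this group,

$$
\langle gf_i,g'f_j\rangle=1+\langle gv_i,g'v_j\rangle\in[0,2]. \tag{4}
$$

Let $\rho=1-\epsilon$, and choose an integer $R\ge1$ with $\rho^R\le\epsilon$. Approximate each $g\in S$ by a dyadic permutation $\pi_g$. Approximate each $f_i$ by its conditional expectation $f_i'$ on a common dyadic partition that all the $\pi_g$ permute. For a word $\omega$ in $S$ and its inverses, let $\pi_\omega$ be the same word in the $\pi_g$. We can arrange that

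$$
|\langle\pi_\omega f_i',\pi_{\omega'}f_j'\rangle-\langle\omega f_i,\omega'f_j\rangle|\le\epsilon \tag{5}
$$

for all $i,j$ and all words of length at most $nR$.

The $\pi_g$ generate a finite group $\Pi$. Consider its Cayley graph, with edges $\{\pi,\pi\pi_g\}$ for $\pi_g\neq1$. Write $+$ for symmetric difference, and $\partial F$ for the set of odd-degree vertices of an edge set $F$. Then

$$
G'=\{(F,\pi):\partial F=\{1\}+\{\pi\}\},\qquad (F,\pi)(F',\pi')=(F+\pi F',\pi\pi'),
$$

is a finite group.

Take two unit vectors with inner product $\rho$. Their tensor products over the edges give unit vectors $u_F$ with $\langle u_F,u_{F'}\rangle=\rho^{|F+F'|}$. The rule $(F,\pi)(f\otimes u_{F'})=\pi f\otimes u_{F+\pi F'}$, for step functions $f$ on our partition, defines a linear isometric action on a finite-dimensional space. Put $v_i'=f_i'\otimes u_\varnothing$. A tuple $(F_i,\pi_i)$ gives the Gram matrix

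$$
Q_{ij}=\rho^{|F_i+F_j|}\langle\pi_if_i',\pi_jf_j'\rangle.
$$

Let $M'(w)$ be the maximum of $\sum_{i,j}w_iw_jQ_{ij}$ over all tuples.

Given $(g_i)\in S^n$, take $\pi_i=\pi_{g_i}$, and let $F_i$ consist of the edge from $1$ to $\pi_i$, or be empty if $\pi_i=1$. By (4) and (5), $Q_{ij}\ge\langle g_if_i,g_jf_j\rangle-5\epsilon$. Hence $M'\ge M-6\epsilon$.

Conversely, take any tuple $(F_i,\pi_i)$, and join $i$ to $j$ when $|F_i+F_j|\le R$. In that case $F_i+F_j$ contains a path from $\pi_i$ to $\pi_j$, so $\pi_i^{-1}\pi_j$ has word length at most $R$. Choose a root $o$ in each component of the resulting graph. For $i$ in that component, write $\pi_o^{-1}\pi_i=\pi_{\omega_i}$ with $\omega_i$ of length at most $nR$. Then

$$
Q_{ij}\le\langle\omega_if_i,\omega_jf_j\rangle+2\epsilon\qquad\text{for all }i,j.
$$

Within a component this follows from (4) and (5). Between components it follows from (4) and $Q_{ij}\le2\rho^R$. Hence $M'\le M+2\epsilon$.

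Finally, $V_{G'}(\mathbf v';w)=\sum_iw_i\|f_i'\|^2-M'(w)$, and $\|f_i'\|^2$ is within $\epsilon$ of $1+\|v_i\|^2$ by (5). ∎

### B.2 An almost invariant word

**Property 2.** *For every finite group $G$ and every $\theta>0$, there is a word $W=(g_1,\dots,g_L)$ over $G$ such that, for each $h\in G$, the words $W$ and $Wh=(g_1h,\dots,g_Lh)$ have a common subsequence of length at least $(1-\theta)L$.*

*Proof.* Let $\theta(W)$ be the least $\theta$ for which $W$ has this property. Enumerate $G=\{h_1,\dots,h_k\}$, and let $W'$ consist of $R$ repetitions of the concatenation $(Wh_1)\cdots(Wh_k)$.

Given $h$, let $h_1h=h_j$. Delete the first $j-1$ blocks of $W'$, and pair its next $k(R-1)$ blocks with the first $k(R-1)$ blocks of $W'h$. One pair in every $k$ consists of identical blocks. Every other pair consists of two right translates of $W$, and so has a common subsequence of relative length at least $1-\theta(W)$. Therefore

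$$
\theta(W')\le(1-1/k)\,\theta(W)+1/R.
$$

Under iteration, this bound converges to $k/R$. Take $R>k/\theta$. ∎

### B.3 Warps of zigzags

For $a\in[1,\infty)^N$, let $Z(a)$ be the function that starts at zero, is linear on each $I_j=[(j-1)/N,j/N]$, and has increment $(-1)^{j-1}a_j^2$ there. Then $\|q_{Z(a)}\mathbf 1_{I_j}\|=a_j$ and $\|q_{Z(a)}-q_{Z(b)}\|=\|a-b\|$.

Suppose that $a$ and $b$ are divided into blocks $a^{(\ell)}$ and $b^{(\ell)}$ of the same even length. For any matching of the blocks,

$$
d(Z(a),Z(b))^2\le\sum_{\ell\text{ matched to }\ell'}\|a^{(\ell)}-b^{(\ell')}\|^2+\sum_{\text{unmatched blocks }x}\|x\|^2. \tag{6}
$$

To see this, traverse matched blocks simultaneously, and traverse each unmatched block while the other function pauses. The next property is a converse.

**Property 3.** *Let $f$ be the image of $q_{Z(b)}$ under a warp, and let $\Delta=\|f-q_{Z(a)}\|^2$. There is a matching $\mathcal M$ between $a$ and $b$ that leaves at most $4\Delta$ indices unmatched in total, has $|a_j-b_k|<1$ for all $(j,k)\in\mathcal M$, and satisfies*

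$$
\sum_{(j,k)\in\mathcal M}\big|\,\|f\mathbf 1_{I_j}\|-b_k\big|\le2\Delta. \tag{7}
$$

*Proof.* Write $q=q_{Z(a)}$. Let $J_k$ be the $k$th interval of constant sign of $f$, so that $\|f\mathbf 1_{J_k}\|=b_k$. Link $I_j$ and $J_k$ if they overlap in positive length and carry the same sign. Call a link *single* if it forms an entire component of this graph. The single links form a matching.

Let $u$ be the number of isolated intervals. An interval of degree $r\ge2$ contains $r-1$ isolated intervals of the other partition, namely those between its neighbours. No isolated interval is counted twice in this way. Every interval in a component with several links has degree at least two or is adjacent to such an interval. Since $r+1\le3(r-1)$, these components contain at most $3u$ intervals.

Pointwise, $(f-q)^2\ge(f^+-q^+)^2+(f^--q^-)^2$. Distinct components of the same sign occupy essentially disjoint sets. Integrating over them gives

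$$
\Delta\ge u+\sum_{\text{single links }(j,k)}(a_j-b_k)^2.
$$

Let $\mathcal M$ be the set of single links, less the $u'$ links with $|a_j-b_k|\ge1$. At most $4u+2u'\le4\Delta$ indices are unmatched.

For (7), put $\Omega=\{fq\le0\}$, so that $\int_\Omega f^2\le\Delta$. For a single link, $I_j\setminus J_k$ and $J_k\setminus I_j$ lie in $\Omega$ up to null sets. Thus

$$
\big|\,\|f\mathbf 1_{I_j}\|^2-b_k^2\big|\le\int_{\Omega\cap I_j}f^2+\int_{\Omega\cap J_k}f^2.
$$

Divide by $\|f\mathbf 1_{I_j}\|+b_k\ge1$ and sum. ∎

### B.4 Encoding a finite group action

**Property 4.** *For every $\epsilon>0$ there is $\lambda>0$ with the following property. Let $G$ be a finite group of linear isometries of a Euclidean space. There is a map $v\mapsto y_v$ from the unit ball to piecewise linear scalar functions of total variation at most one, such that $v\mapsto q_{y_v}$ is continuous and (2) holds for every finite tuple of vectors in the ball.*

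*Proof.* **Constants.** Put $\alpha=\min(\epsilon,1)/10$. Let $[x]$ denote the nearest point to $x$ in $[-C,C]$, where $C\ge1$ is chosen so that $\mathrm E(\zeta-[\zeta])^2\le(\alpha/4)^2$ for a standard normal variable $\zeta$. Set

$$
\beta=\frac{\alpha^2}{36C^2},\qquad\eta=\frac\beta{16},\qquad A=\lceil8^{1/\beta}\rceil,\qquad B=2A+1,\qquad\lambda=\frac{\eta^2}{B^2}.
$$

These constants depend only on $\epsilon$, and $\eta C\le1/2$.

**Construction.** For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$, let $\varphi(v)=([\langle\zeta_k,v\rangle])_{k\le m}$. For $u,v$ in the unit ball, each coordinate of $\varphi(u)-\varphi(v)$ has root mean square within $\alpha/2$ of $\|u-v\|$. These coordinates are bounded and continuous in $(u,v)$, so the uniform law of large numbers applies. We may therefore fix an even $m$ and a realization with

$$
\big|m^{-1/2}\|\varphi(u)-\varphi(v)\|-\|u-v\|\big|\le\alpha\qquad(\|u\|,\|v\|\le1). \tag{8}
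$$

Next fix a string $s\in\{1,\dots,A\}^m$ with the following property:

> (S) Every matching of $s$ with itself that pairs equal symbols at different positions has fewer than $\beta m$ pairs.

Such a string exists. There are at most $4^m$ matchings of size $\lceil\beta m\rceil$. An increasing partial bijection without fixed points has no cycles, so its pairs form a forest on the positions. For a uniformly random string, all its pairs therefore have equal symbols with probability $A^{-\lceil\beta m\rceil}\le8^{-m}$. A union bound gives (S).

Take $(g_1,\dots,g_L)$ from Property 2 with $2\theta B^2=\alpha^2\eta^2$. Put $N=mL$ and $\kappa=\eta\sqrt N$, and define

$$
b(v)=\big(2s+\eta\varphi(g_1v),\ \dots,\ 2s+\eta\varphi(g_Lv)\big)\in[1,B]^N,\qquad Y_v=Z(b(v)),\qquad y_v=\frac{Y_v}{NB^2}.
$$

The function $y_v$ has total variation at most one, and $q_{y_v}$ is continuous in $v$. Fix $\mathbf v$ and $w$, and abbreviate $V_G=V_G(\mathbf v;w)\le1$ and $U=V(Y_{v_1},\dots,Y_{v_n};w)$. Since $\lambda^{-1}V(\mathbf y;w)=U/\kappa^2$ and $3\alpha(2+3\alpha)\le\epsilon$, it suffices to prove

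$$
\big|\sqrt U/\kappa-\sqrt{V_G}\big|\le3\alpha. \tag{9}
$$

**Upper bound.** Given $u,v$ in the unit ball, choose $h$ with $\|u-hv\|=d_G(u,v)$. By Property 2, we can match all but $\theta L$ blocks $\ell$ of $b(u)$ to blocks $\ell'$ of $b(v)$ with $g_{\ell'}=g_\ell h$. Then (6) and (8) give

$$
d(Y_u,Y_v)^2\le\kappa^2(d_G(u,v)+\alpha)^2+2\theta NB^2\le\kappa^2(d_G(u,v)+2\alpha)^2.
$$

An optimal centre $c$ for $V_G$ lies in the unit ball. Using $Y_c$ as a centre gives $\sqrt U\le\kappa(\sqrt{V_G}+2\alpha)$.

**Decoding a warp.** Put $a=b(0)=(2s,\dots,2s)$ and $q_0=q_{Y_0}$. For $f\in L^2(\mathcal T)$, define $r(f)\in[-C,C]^N$ by

$$
r(f)_j=\Big[\frac{\|f\mathbf 1_{I_j}\|-a_j}{\eta}\Big].
$$

The map $r$ is $(1/\eta)$-Lipschitz. We claim that if $f$ is a warp of $q_{Y_v}$ with $\|f-q_0\|\le8\kappa$, then there are $g_1',\dots,g_L'\in G$ with

$$
\big\|r(f)-(\varphi(g_1'v),\dots,\varphi(g_L'v))\big\|\le\alpha\sqrt N. \tag{10}
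$$

Apply Property 3 to $a$ and $b(v)$. Here $\Delta\le64\eta^2N$, so at most $\beta^2N$ indices are unmatched. Matched entries differ by less than one, and hence carry the same symbol of $s$.

Charge to each block of $a$ its own unmatched indices, and the unmatched indices of $b(v)$ that lie between two of its partners. No index is charged twice. Call a block *good* if its charge is at most $\beta m$. All but at most $\beta L$ blocks are good.

Call a matched pair *true* if its two indices occupy the same position in their blocks. The partners of a good block lie among at most $(1+\beta)m$ consecutive indices, and hence in at most three blocks. By (S), a good block therefore has at least $(1-4\beta)m$ true pairs.

These true pairs all lead to one block of $b(v)$. Otherwise two of them, $(j,k)$ and $(j',k')$ with $j<j'$, would satisfy $k'-k\ge j'-j+m$, and the charge would be at least $m$. For a good block $\ell$, let $g'_\ell$ be the group element used in that block of $b(v)$. For the remaining blocks, choose $g_\ell'$ arbitrarily.

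Every coordinate of the difference in (10) has absolute value at most $2C$. All but at most $5\beta N$ coordinates $j$ belong to a true pair $(j,k)$ of a good block, and these are also bounded by $|\,\|f\mathbf 1_{I_j}\|-b(v)_k|/\eta$. By (7), the squared norm in (10) is at most

$$
20C^2\beta N+\frac{4C\Delta}{\eta}\le(20C^2+16C)\beta N\le\alpha^2N.
$$

This proves the claim.

**Lower bound.** By (8), $d(Y_{v_i},Y_0)\le1.1\kappa$ for all $i$. In computing $U$, we may therefore restrict to centres $c$ with $\sum_iw_id(Y_{v_i},c)^2\le(1.5\kappa)^2$. Such a centre is within $1.5\kappa$ of some $Y_{v_i}$. It is thus within $2.6\kappa$ of $Y_0$, and within $3.7\kappa$ of every $Y_{v_i}$. Warp $c$ so that $\|q_c-q_0\|\le3\kappa$, and align each $Y_{v_i}$ to it almost optimally. This shows that $U$ is the infimum of $\sigma_w(f_1,\dots,f_n)^2$ over warps $f_i$ of $q_{Y_{v_i}}$ with $\|f_i-q_0\|\le8\kappa$.

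For such warps, let $x_i=(\varphi(g'_{i\ell}v_i))_{\ell\le L}$ be given by (10). For each block $\ell$, (1) and (8) imply

$$
m^{-1/2}\sigma_w\big(\varphi(g'_{1\ell}v_1),\dots,\varphi(g'_{n\ell}v_n)\big)\ge\sqrt{V_G}-\alpha.
$$

Since $\sigma_w^2$ adds over blocks, $N^{-1/2}\sigma_w(x_1,\dots,x_n)\ge\sqrt{V_G}-\alpha$. Consequently,

$$
\frac{\sigma_w(f_1,\dots,f_n)}\kappa\ge\frac{\sigma_w(r(f_1),\dots,r(f_n))}{\sqrt N}\ge\frac{\sigma_w(x_1,\dots,x_n)}{\sqrt N}-2\alpha\ge\sqrt{V_G}-3\alpha.
$$

This proves (9). ∎

### B.5 Completion of the proof

For part (a), assume $\epsilon<1$. Apply Property 1 with $\epsilon/14$, and then Property 4 with $\epsilon/4$ to the vectors $v_i'/\sqrt2$. This gives (2), with half the value of $\lambda$ supplied by Property 4.

For part (b), let $\gamma=t/(4n)$. After rescaling, Property 1 gives a finite group $G'$ and vectors $v_i'$ whose variances are all within $\gamma/8$ of those of $\mathbf v$. Consider the vectors $v_i'\oplus z_i(\tau)$, with $z_i(\tau)$ from (3) and $G'$ acting trivially on the second summand. They lie in a fixed ball as $\tau$ ranges over the cube $[t-\gamma,t+\gamma]^{\binom n2}$. Property 4, again rescaled, gives functions $y_i(\tau)$, continuous in $\tau$ for the elastic distance, such that

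$$
\Big|V(\mathbf y(\tau);w)-V_G(\mathbf v;w)-\sum_{i<j}w_iw_j\tau_{ij}\Big|\le\frac\gamma4\qquad\text{for all }w,\tau. \tag{11}
$$

Taking $w$ uniform on a pair shows that the continuous function

$$
e_{ij}(\tau)=d(y_i(\tau),y_j(\tau))^2-d_G(v_i,v_j)^2-\tau_{ij}
$$

satisfies $|e_{ij}|\le\gamma$. Hence $\tau\mapsto(t-e_{ij}(\tau))_{i<j}$ maps the cube into itself, and Brouwer's theorem gives a fixed point. At that point $d(y_i,y_j)^2=d_G(v_i,v_j)^2+t$. By (11), the variances differ by at most $\gamma/4+(t+\gamma)/2\le t$. ∎

## C Proof of Theorem 2

The implications $2\Rightarrow1\Rightarrow3$ are immediate, and $3\Rightarrow4$ follows from Property 1.

**$3\Rightarrow2$.** Choose $G$ and $\mathbf v$ with $|d_G(v_i,v_j)^2-\delta_{ij}^2|\le t/(4n)$. By (3), the numbers $\delta_{ij}^2+t/2-d_G(v_i,v_j)^2$ are squared Euclidean distances. Append the corresponding points to the $v_i$, with trivial action. The squared quotient distances become $\delta_{ij}^2+t/2$. Now apply Theorem 1(b) with $t/2$.

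**$4\Rightarrow5$.** First let $\delta_{ij}=d_G(v_i,v_j)$ with $G$ finite. Choose $g_{ij}=g_{ji}^{-1}$ with $\|v_i-g_{ij}v_j\|=\delta_{ij}$. Starting from a root, assign elements $g_a\in G$ to the vertices of $\mathbb T_n$ so that $g_b=g_ag_{i(a)i(b)}$ along every edge. The points $x_a=g_av_{i(a)}$ satisfy condition 5, because $g_a^{-1}g_b$ is determined by the labels along the path.

For a convergent sequence of such matrices, each distance $\|x_a-x_b\|$ stays bounded. A diagonal subsequence converges for all pairs, and the limit again embeds in Hilbert space.

**$5\Rightarrow3$.** Let $G$ be the group of label-preserving automorphisms of $\mathbb T_n$. It is transitive on the vertices of each label and preserves $\|x_a-x_b\|$. Choose vectors $u_a$ with $\langle u_a,u_b\rangle=\exp(-t\|x_a-x_b\|^2/2)$. Then $u_a\mapsto u_{ga}$ defines a linear isometric action on their closed span. Choose a vertex $a_i$ of each label $i$, and put $v_i=u_{a_i}/\sqrt t$. As $t\to0$,

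$$
d_G(v_i,v_j)^2=\frac{2-2\exp(-t\delta_{ij}^2/2)}t\longrightarrow\delta_{ij}^2.\qquad∎
$$

**The four-cycle.** The graph metric of the four-cycle embeds in a circle, so it is finite flat [9]. Suppose that it were realized by square-root velocity functions $q_i$, $i\in\mathbb Z_4$. Choose warps $q'_{i\pm1}$ of $q_{i\pm1}$ whose distances to $q_i$ tend to one. They are at least two apart, so the parallelogram law gives $q'_{i-1}+q'_{i+1}-2q_i\to0$. Warps preserve norms, and therefore

$$
\|q_{i-1}\|^2+\|q_{i+1}\|^2-2\|q_i\|^2=2.
$$

Summing over $i$ gives $0=8$, a contradiction.

## D Proof of Theorem 3

All nonzero distances lie in $[17,34]$, so $X$ is a metric space. Divide its squared distances by $288$. They become

$$
\psi_1=1+\tfrac1{288},\qquad\psi_2=2,\qquad\psi_3=3+\tfrac1{48}.
$$

The index is the *level* of the pair, namely its Hamming distance truncated at three. The level is itself a metric.

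**All tree comparisons hold.** Take a finite tree mapped to $X$. Contract the edges whose endpoints have the same image, and choose a root. Give each vertex $a$ two vectors $e_a,e_a'$, with all these vectors orthonormal. Place the root at the origin. For an edge from a parent $a$ to a child $b$, set

$$
x_b-x_a=\begin{cases}
e_b+\frac1{24}(e_a+e_a')&\text{at level }1,\\[2pt]
\frac{\sqrt{27}}4e_b+\frac14(e_a-2e_a')&\text{at level }2,\\[2pt]
\sqrt{\psi_3}\,e_b&\text{at level }3.
\end{cases}
$$

An edge of level $k$ then has squared length $\psi_k$. The edge vectors have the following inner products.

- Edges without a common vertex are orthogonal.
- An edge entering a vertex and an edge leaving it have nonnegative inner product. It is at least $1/24$ if both have level at most two.
- Two edges leaving the same vertex have inner product $1/288$, $-1/96$ or $5/16$ for levels $(1,1)$, $(1,2)$ or $(2,2)$, respectively, and zero otherwise.

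A path ascends towards the root and then descends, with at most one turn. The squared distance between its ends is the sum of the $\psi_k$ along it, plus twice the inner products of consecutive edges on the same side of the turn, minus twice the inner product at the turn.

Let $k$ be the sum of the levels along a path. The images of its ends have level at most $\min(k,3)$, so it suffices to bound the squared distance below by $\psi_{\min(k,3)}$. Single edges give equality. For longer paths there are four cases.

- For levels $(1,1)$, it is at least $2\psi_1-\frac2{288}=\psi_2$.
- For levels $(1,2)$ in either order, it is at least $\psi_1+\psi_2+\frac1{48}>\psi_3$.
- For levels $(1,1,1)$, two consecutive edges lie on the same side. It is therefore at least $3\psi_1+\frac1{12}-\frac1{144}>\psi_3$.
- For $k\ge4$, it is at least $4-\frac58>\psi_3$.

**The space is not finite flat.** Let $X_0,X_1,\dots$ be the stationary simple random walk on the cube. Every finite flat metric $\delta$ on the cube satisfies

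$$
\mathrm E\,\delta(X_0,X_3)^2\le3\,\mathrm E\,\delta(X_0,X_1)^2. \tag{12}
$$

This is a case of Zolotov's Markov type inequality (see [9, Section 1.3]), and we include the short proof. By continuity, assume $\delta(x,x')=d_G(v_x,v_{x'})$ with $G$ finite. Choose optimal elements $g_{xx'}=g_{x'x}^{-1}$, and lift the walk to $G\times X$ by the moves $(g,x)\to(gg_{xx'},x')$. The lifted transition matrix $P$ is symmetric and stochastic, so

$$
3(I-P)-(I-P^3)=(I-P)^2(2I+P)
$$

is positive semidefinite. Apply this quadratic form to the map $(g,x)\mapsto gv_x$. Distances between its values equal $\delta$ along edges and are at least $\delta$ for all pairs, which gives (12).

For the metric of Theorem 3, the right side of (12) is $3\cdot289=867$. Three steps change three different coordinates with probability $869\cdot868/870^2$. The left side is therefore at least $869\cdot868/870>867$. ∎

## E Proofs of the corollaries

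### E.1 Proof of Corollary 1

Let $D$ be a finite metric with strict triangle inequalities. For small $t>0$, the off-diagonal entries $D_{ij}-t$ still form a metric. Give the edges of $\mathbb T_n$ mutually orthogonal vectors, with squared length $D_{ij}-t$ for an edge with labels $i,j$. Squared distances add along paths, so $\delta_{ij}=\sqrt{D_{ij}-t}$ satisfies condition 5 of Theorem 2. Condition 2 then realizes $D$ exactly.

For the second statement we use the expander argument of [21]. Take 3-regular graphs on $n$ vertices with spectral gap bounded below. For $i\neq j$, let $D_{ij}$ be one plus the graph distance, and realize $D$ as above. Most pairs have $D_{ij}=\Omega(\log n)$, so the elastic variance with uniform weights is $\Omega(\log n)$ by (1). A stable encoder has squared increments at most two along edges. By the spectral gap, its variance is $O(1)$. ∎

### E.2 Proof of Corollary 2

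Equation (1) gives $\mathcal L_{\rm pair}\le\mathcal L$. Using a random member of each cluster as its centre gives $\mathcal L\le2\mathcal L_{\rm pair}$. This proves the first statement.

For the converse we use a cube modulo a linear code, as in [12]. Divide $\{1,\dots,n\}$ into $K$ planted clusters of equal size, and call a pair *mixed* if its members lie in different planted clusters. Form a bipartite graph by adding one hub for each planted cluster and one hub for each mixed pair, joining each hub to its members.

For an edge set $F$, let $\chi_F$ have coordinate $-\frac12$ on $F$ and $\frac12$ on all other edges. Then $\|\chi_F-\chi_{F'}\|^2=|F+F'|$. The group $G=\{F:\partial F=\varnothing\}$ acts by sign changes. For each vertex $a$, put $v_a=\chi_F$ for some path $F$ from $1$ to $a$.

An alignment of $v_1,\dots,v_n$ is a tuple of edge sets $F_i$ with $\partial F_i=\{1\}+\{i\}$. For $i\ne j$, the number $|F_i+F_j|$ is positive and even, since every hub has even degree in $F_i+F_j$. Every pair shares a hub, so $d_G(v_i,v_j)^2=2$. The hub of a planted cluster is within distance one of its members, so the planted partition has loss at most one.

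For a mixed pair, $|F_i+F_j|=2$ only if $F_i+F_j$ consists of the two edges at the hub of that pair. These edge sets are disjoint for different pairs, whereas the sets $F_i+F_j$ sum to $\varnothing$ around any cycle of indices. The mixed pairs with $|F_i+F_j|=2$ therefore form a forest, and all other mixed pairs have $|F_i+F_j|\ge4$. By (1), a cluster with $k$ members and $x$ mixed pairs has total cost at least

$$
\frac{k(k-1)+2x-2k}k=k-3+\frac{2x}k.
$$

Realize this sample by Theorem 1(b), and permute its indices uniformly at random. All squared elastic distances equal $2+t$, so the output of the rule is independent of the permutation. For each output cluster, $\mathrm E\,x\ge(1-1/K)\binom k2$. Summing over clusters, the expected loss is at least

$$
2-\frac1K-\frac{4K}n-t,
$$

while $\min\mathcal L\le1+t$. Take $n$ large and $t$ small, and fix a permutation on which the expected loss is at least its average. ∎

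## F Limitations

Our results concern the worst case. The constructed functions can have very many oscillations, and we make no claim about how often such geometries occur in applications. Condition 5 of Theorem 2 is an infinite sequence of finite tests and does not give an efficient membership algorithm. We also do not determine which boundary matrices are attained exactly, or the optimal constant in Corollary 2 for a fixed $K$.
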